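# The minimum mean cycle-canceling algorithm is exponential on the path formulation of network flow problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper shows that the polynomial behavior of the minimum mean cycle-canceling algorithm on networks does not survive a Dantzig–Wolfe reformulation. We construct acyclic maximum flow instances with $m$ unit-capacity arcs and $O(m)$ source–sink paths, all of bounded length. On their path formulation, the algorithm with exact pricing and maximal steps takes $2^{\Omega(m)}$ iterations from the zero flow, whereas $O(m)$ suffice on the arc formulation. The bound holds for every tie-breaking rule and for all positive normalization weights that depend only on the kind of variable (path or slack) and on its direction of change. A minimum cost variant also covers the weights given by any $p$-norm of the columns. The maximum flow programs can be written with all data in $\{0,1\}$, so the algorithm is not pseudo-polynomial in the usual sense. For unit weights and any sufficiently large fixed bound on the path length, the worst case is $2^{\Theta(m)}$ iterations.

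**Keywords:** Linear program, network flow problem, path formulation, cycle cancellation, steepest descent, lower bound

## Introduction

In this paper, we examine the *minimum mean cycle-canceling algorithm* (MMCC) on the simplest master problem of column generation, the path formulation of a single-commodity flow problem (Ford and Fulkerson, 1958; Dantzig and Wolfe, 1960).

On the arc formulation, MMCC is strongly polynomial (Goldberg and Tarjan, 1989; Radzik and Goldberg, 1994), and for maximum flows it is the method of Edmonds and Karp (1972). Gauthier and Desrosiers (2021) carry it over to linear programs with $n$ variables. They bound its iterations by a polynomial in $n$ and a matrix parameter $\Delta$, and describe the running time as pseudo-polynomial. They also allow weights, such as column norms, in the normalization constraint, and they put forward column generation as a target application. One may therefore hope that their bound improves to a polynomial one on a master problem that is only a network problem in other variables.

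We show that it does not. With exact pricing and maximal steps, MMCC takes exponentially many iterations on the path formulation of a unit-capacity maximum flow problem that has only linearly many paths (Theorem 1). No choice of relative weights for paths and slacks repairs this, and column norms fail on a minimum cost variant. For unit weights and bounded path length, the exponent is optimal up to a constant factor (Theorem 2).

MMCC is also known as *steepest-descent circuit augmentation*, for which De Loera et al. (2015) and Ekbatani et al. (2022) give upper bounds. De Loera et al. (2022) prove that it is strongly polynomial when all *vertices* are 0/1 vectors, whereas our programs only have 0/1 *data*. The exponential examples of Black (2024), one for every norm, concern steepest *edges*, while MMCC may move through the interior. We know of no published superpolynomial lower bound for MMCC on 0/1 data or on a path formulation.

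Two classical ideas enter our construction. One is to count in binary by moving flow back and forth (Zadeh, 1973; see also Disser and Skutella, 2018). The other is to encode linear equations by arcs with equal flows (Itai, 1978). Here no side constraint enforces these equalities: they are produced by the normalization constraint alone. Moreover, it is the path decomposition that oscillates, while every arc flow moves monotonically during the count.

Section 1 specializes the algorithm to the path formulation. Section 2 builds the instances and Section 3 analyzes them. Section 4 compares the formulations and states the limits of the result, and Section 5 concludes.

## 1 Algorithm

### 1.1 Path formulation

Let $G=(N,A)$ be an acyclic network with source $s$, sink $t$ and unit capacities, and let $\mathcal P$ be its set of $s$–$t$ paths. The *path formulation* is

$$
\begin{aligned}
\min\quad & \sum_{P\in\mathcal P} c_P\,x_P\\
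\text{s.t.}\quad & \sum_{P\ni a}x_P+\sigma_a=1 \qquad \forall a\in A\\
& \mathbf 0\le \mathbf x\le\mathbf 1,\quad \mathbf 0\le\boldsymbol\sigma\le\mathbf 1 .
\end{aligned}\tag{1}
$$

It has $m=|A|$ rows and $n=m+|\mathcal P|$ columns. The upper bounds are implied by the other constraints. An arc is *saturated* if $\sigma_a=0$.

In a *minimum cost* instance, $c_P$ is the sum of the arc costs on $P$ and the flow value is free. In a *maximum flow* instance, $c_P=-1$. Up to a constant, the latter objective is the sum of the slacks of the arcs leaving $s$, so all data can be taken in $\{0,1\}$.

### 1.2 Pricing problem

A *direction* is a vector $\mathbf y\in\mathbb R^{\mathcal P}$. It changes the arc flows by $d_a=\sum_{P\ni a}y_P$, the slacks by $-d_a$, and the flow value by $v=\sum_P y_P$. It is *feasible* at $\mathbf x$ if $y_P\ge0$ whenever $x_P=0$, and $d_a\le 0$ whenever $a$ is saturated. For any node potential $\pi$ with $\pi(s)=0$, flow conservation gives

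$$
\sum_{a}\bigl(\pi(\operatorname{head}a)-\pi(\operatorname{tail}a)\bigr)\,d_a=\pi(t)\,v. \tag{2}
$$

Gauthier and Desrosiers (2021, Section 3.3) assign a positive weight to each forward and each backward variable. We write $\mathbf y^+,\mathbf y^-\ge\mathbf 0$ for the positive and negative parts of a vector, and $[\,\cdot\,]$ for the indicator of a condition.

**Definition 1** *A normalization is **uniform** if, for some $w_1,\dots,w_4>0$, it measures a direction by*
$$
\|\mathbf y\|_w=w_1\|\mathbf y^+\|_1+w_2\|\mathbf y^-\|_1+w_3\|\mathbf d^+\|_1+w_4\|\mathbf d^-\|_1 .
$$

The standard algorithm has *unit weights*, $w_1=\dots=w_4=1$. If all paths have the same number of arcs, then weighting each column by its $p$-norm, $1\le p\le\infty$, is also uniform.

At a non-optimal solution, no optimal solution of the pricing problem uses both the forward and the backward copy of a variable, since removing their common part improves the ratio. The pricing problem is thus

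$$
\mu=\min\left\{\mathbf c^\intercal\mathbf y/\|\mathbf y\|_w \;:\; \mathbf y\ne\mathbf 0\text{ feasible at }\mathbf x\right\}. \tag{3}
$$

### 1.3 Solution process

We start from $\mathbf x=\mathbf 0$. While $\mu<0$, MMCC selects an optimal direction of (3) and takes the largest feasible step. The selected direction is normally a *cycle*, that is, an extreme ray of the residual cone. Our lower bound holds for every optimal direction, extreme or not.

## 2 Construction

We first describe a small linear system that counts from $0$ to $2^r-1$, where $r\ge1$ is fixed. We then embed it in a network.

### 2.1 Control system

The *activities* are $b_0^{00}$, $b_0^{01}$, $\ell_0$ and, for $i=1,\dots,r$, the four $b_i^{\alpha\alpha'}$ with $\alpha,\alpha'\in\{0,1\}$, together with $\ell_i$ and $g_i$. A *rate vector* $\mathbf f\ge\mathbf 0$ gives a rate $f_j$ to each activity $j$ and satisfies, for $i=1,\dots,r$ and $\alpha\in\{0,1\}$,

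$$
\begin{aligned}
(B_i^\alpha)\qquad & b_{i-1}^{0\alpha}+b_{i-1}^{1\alpha}=8\,b_i^{\alpha0}+8\,b_i^{\alpha1},\\
(L_i)\qquad & \ell_{i-1}=16\,\ell_i,\\
(Z_i)\qquad & b_i^{10}+\ell_i=g_i .
\end{aligned}\tag{4}
$$

Here an activity stands for its rate, and the terms $b_0^{1\alpha}$ are omitted.

Each level $i\ge1$ has two *tanks*, $T_i^0$ and $T_i^1$. Tank $T_i^\alpha$ is *drained* by $b_i^{\alpha0}$. Tank $T_i^0$ is *filled* by $g_i$, and $T_i^1$ is filled by $b_i^{00}$. We also use rate vectors $\mathbf F$ to record cumulative amounts. The *content* of a tank $T$ is then $F_{\operatorname{fill}(T)}-F_{\operatorname{drain}(T)}$. We call $\mathbf F$ *admissible* if $\mathbf F\le\mathbf 1$ and all contents are non-negative.

Two kinds of rate vectors are needed. Rates that are not mentioned are zero.

- The *loading* vector $\mathbf f^L$ has $\ell_i=16^{-i}$ for $i\ge0$ and $g_i=16^{-i}$ for $i\ge1$.
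- For $\beta\in\{0,1\}^r$, put $\beta_0=0$ and call $b_0^{00}$ and $b_i^{\beta_{i-1}\beta_i}$, $i\ge1$, *active*. The *counting* vector $\mathbf f^\beta$ gives rate $8^{-i}$ to the active activity of level $i$, and has $g_i=b_i^{10}$.

For $\xi\in[0,1)$, let $\beta(\xi)$ consist of the first $r$ binary digits of $\xi$, using the terminating expansion at dyadic points. For $\xi\in[0,1]$, define
$$
\mathbf F(\xi)=\mathbf f^L+\int_0^\xi \mathbf f^{\beta(\xi')}\,d\xi' .
$$

**Proposition 1** *(a) Every $\mathbf F(\xi)$ is admissible. For $\xi<1$ and $\beta=\beta(\xi)$, tank $T_i^{\beta_{i-1}}$ is empty if and only if $\beta_i=1$.*

*(b) The largest admissible step from $\mathbf 0$ along $\mathbf f^L$ is $1$. For $\xi=k2^{-r}$, $k=0,\dots,2^r-1$, the largest admissible step from $\mathbf F(\xi)$ along $\mathbf f^{\beta(\xi)}$ is $2^{-r}$.*

**Proof.** (a) In $\mathbf F(\xi)$ we have $\ell_0=1$ and $b_0^{00}=\xi$, and every other entry is at most $1/8+1/16$. At $\xi=0$, tank $T_i^0$ contains $16^{-i}$ and $T_i^1$ is empty.

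As $\xi$ grows, the pair $\beta_{i-1}\beta_i$ runs cyclically through $00,01,10,11$ and keeps each value for a time $2^{-i}$. During $00$, the amount $8^{-i}2^{-i}=16^{-i}$ moves at constant speed from $T_i^0$ to $T_i^1$. During $10$, it moves back. During $01$ and $11$, nothing moves. The claim follows.

(b) The first step is limited by $\ell_0\le1$. For the others, let $i\ge0$ be the largest index with $\beta_i=0$. If $i\ge1$, tank $T_i^{\beta_{i-1}}$ is being drained and becomes empty at $\xi+2^{-r}$. If $i=0$, then $b_0^{00}$ reaches $1$ at that time. □

Table 1 illustrates the count.

**Table 1: The count for $r=2$, with contents in units of $1/256$.**

| $\xi$ | $\beta$ | $T_1^0$ | $T_1^1$ | $T_2^0$ | $T_2^1$ | Active at levels 1, 2 | Step ends when |
|---|---|---|---|---|---|---|---|
| 0 | 00 | 16 | 0 | 1 | 0 | $b_1^{00},\ b_2^{00}$ | $T_2^0$ is empty |
| 1/4 | 01 | 8 | 8 | 0 | 1 | $b_1^{00},\ b_2^{01}$ | $T_1^0$ is empty |
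| 1/2 | 10 | 0 | 16 | 0 | 1 | $b_1^{01},\ b_2^{10}$ | $T_2^1$ is empty |
| 3/4 | 11 | 0 | 16 | 1 | 0 | $b_1^{01},\ b_2^{11}$ | $b_0^{00}=1$ |

### 2.2 Network

The mechanism is the following. Withdrawing one unit from a path frees one unit on *each* of its arcs. If several augmenting paths traverse different arcs of that path backwards, the withdrawal is charged only once, at the largest of their rates. The normalization therefore rewards equal rates.

**Links.** Create a node $X$ for each equation of (4). An activity with coefficient $p$ on the left-hand side of $X$ *owns* $p$ *left links* from $s$ to $X$. One with coefficient $p$ on the right-hand side owns $p$ *right links* from $X$ to $t$. A left link followed by a right link at the same node is a *route*. Activity $j$ owns $\nu_j\le18$ links, of which $\lambda_j\le2$ are left links.

For each tank, designate a right link of its filling activity as its *fill link*, and a right link of its draining activity as its *drain link*. Choose these $4r$ links to be distinct. Finally, define
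$$
\tau_j=\begin{cases}1+4\alpha' & \text{if } j=b_i^{\alpha\alpha'},\\ 0&\text{otherwise,}\end{cases}
\qquad K_j=20\nu_j+\tau_j-9\,[j\text{ fills a tank}] .
$$
Then $11\le K_j\le365$.

**Gates.** Each link carries a sequence of *gates*, arranged in 40 blocks. The blocks are numbered $1,\dots,40$ on left links and $41,\dots,80$ on right links. Each block starts with 42 *plain* gates, which may be followed by *special* gates. The gates are partitioned into *groups* as follows.

- Each plain gate is a group by itself.
- Order the links of activity $j$ with the left links first. The $p$-th link receives $K_j$ special *activity gates*, in block $p$ if it is a left link and in block $40+p$ otherwise. These gates form $K_j$ groups, each with one gate on every link of $j$.
- Each tank has nine groups $\{\mathrm{in}_p,\mathrm{mid}_p,\mathrm{out}_p\}$, $p=1,\dots,9$, of special *tank gates*. Gates $\mathrm{in}_p$ and $\mathrm{out}_p$ lie on the fill link, in blocks $59+2p$ and $61+2p$. The *middle gate* $\mathrm{mid}_p$ lies on the drain link, in block $60+2p$. Within their common block, $\mathrm{out}_p$ precedes $\mathrm{in}_{p+1}$.

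The gates of a group lie in distinct blocks. Blocks 40 and 80 contain only plain gates.

**Arcs.** The *skeleton* of the network has three kinds of arcs.

- Each *gate* is an arc with two new end nodes.
- A link from $u$ to $u'$ with gates $a_1,\dots,a_p$ has the *connectors*
$$u\to\operatorname{head}a_1,\qquad \operatorname{tail}a_i\to\operatorname{head}a_{i+1},\qquad \operatorname{tail}a_p\to u'.$$
Thus a link is traversed forwards on its connectors and backwards on its gates.
- A group $a_1,\dots,a_p$, listed by increasing block, has the *spacers*
$$s\to\operatorname{tail}a_1,\qquad \operatorname{head}a_i\to\operatorname{tail}a_{i+1},\qquad \operatorname{head}a_p\to t.$$

The gates and spacers of a group form an $s$–$t$ path, called its *reservoir*. Reservoirs are internally node-disjoint, and they are the only paths without connectors.

**Lengths.** Let $M=40\cdot442$ and $H=6M^2$. The $p$-th gate of block $h$ has *position* $442(h-1)+p$. Positions lie in $[1,M-1]$ on left links and in $[M+1,2M-1]$ on right links. Give the gates positive integer lengths that sum to $M$ on every link.

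Define ranks by $\rho(s)=0$, $\rho(X)=H/2$, $\rho(t)=H$ and, for a gate $a$,
$$
\rho(\operatorname{tail}a)=3M\cdot\text{position}(a),\qquad \rho(\operatorname{head}a)=\rho(\operatorname{tail}a)+\text{length}(a).
$$
For every skeleton arc, put $\rho_a=\rho(\operatorname{head}a)-\rho(\operatorname{tail}a)$. Then $\rho_a>0$, so the skeleton is acyclic. Moreover, $\rho_a\ge2M$ on every spacer.

For $\theta\in\{1,2\}$, obtain $G_r^\theta$ by subdividing every gate and spacer into $\rho_a$ arcs, and every connector into $\theta\rho_a$ arcs. All capacities are 1. We consider two instances.

- **Instance I** is the maximum flow problem on $G_r^2$.
- **Instance II** is the minimum cost problem on $G_r^1$ in which $c_P$ is the number of connector arcs on $P$, minus $H+2M+1$. The constant is charged to the arcs leaving $s$.

**Proposition 2** *The network $G_r^\theta$ has $\Theta(r)$ arcs. Every $s$–$t$ path has at most $2H$ arcs, and exactly $H$ if $\theta=1$. Every arc lies on $O(1)$ paths, and $|\mathcal P|=O(r)$.*

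**Proof.** There are $\Theta(r)$ links, each with fewer than $M$ gates, and each skeleton arc is subdivided into at most $2H$ arcs. The values $\rho_a$ sum to $H$ along every path. Every node other than $s$ and $t$ has degree at most 18, so an arc extends to a path in a bounded number of ways. □

Subdivision does not change the set of paths, and $\mathbf d$ is constant on a subdivided arc. From now on, sums over $a$ refer to the skeleton, while $\|\mathbf d^\pm\|_1$ refer to $G_r^\theta$.

**Tank paths.** For a tank $T$, let $a'$ be the plain gate just before $\mathrm{in}_1$ on its fill link, and let $a''$ be the plain gate just after $\mathrm{out}_9$. The *tank path* $P_T$ starts with $s\to\operatorname{tail}a'$. For $p=1,\dots,9$ in turn, it then visits
$$
\operatorname{head}\mathrm{in}_p\to\operatorname{tail}\mathrm{mid}_p\to\operatorname{head}\mathrm{mid}_p\to\operatorname{tail}\mathrm{out}_p ,
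$$
and it ends with $\operatorname{head}a''\to t$. Its only gates are the nine middle gates of $T$, and all its connectors lie on the fill link.

**Proposition 3** *Suppose that a path contains a middle gate of $T$, no gate other than middle gates, and no connector of the drain link of $T$. Then it is $P_T$.*

**Proof.** The tail of a gate is entered only by a spacer, and is left by the gate or by a connector. The head of a gate is entered by the gate or by a connector, and is left only by a spacer. Follow the path forwards and backwards from the given middle gate. At the ends of a middle gate of $T$, the connector is excluded. At the ends of $\mathrm{in}_p$, $\mathrm{out}_p$, $a'$ and $a''$, the gate is excluded. Hence every arc is forced. □

### 2.3 Realizations

**Definition 2** *A vector $\mathbf y\in\mathbb R^{\mathcal P}$ **realizes** a rate vector $\mathbf f$ if the following hold.*

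- *(R1) On every link owned by $j$, $d_a=f_j$ on the connectors and $d_a=-f_j$ on the gates. On the spacers, $d_a=0$.*
- *(R2) $y_R=-f_j$ for every reservoir $R$, where $j$ owns the link of the first gate of $R$.*
- *(R3) $y_{P_T}=f_{\operatorname{fill}(T)}-f_{\operatorname{drain}(T)}$ for every tank $T$.*
- *(R4) $y_P\ge0$ on gate-free paths, and $y_P=0$ on all remaining paths.*

A non-negative combination of realizations realizes the same combination of rate vectors. A realization has value $v=\sum_j\lambda_jf_j$. Let $\bar{\mathbf x}$ be the solution with one unit on every reservoir and no other flow.

**Proposition 4** *(a) Every rate vector has a realization.*

*(b) If $\mathbf y$ realizes $\mathbf F$, then $\bar{\mathbf x}+\mathbf y$ is feasible in (1) if and only if $\mathbf F$ is admissible. In that case all spacers are saturated, and only reservoirs, tank paths and gate-free paths carry flow.*

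**Proof.** (a) The vector $\mathbf d$ prescribed by (R1) satisfies flow conservation. This is immediate at the ends of a gate, and at a node $X$ it is the corresponding equation of (4). Subtract from $\mathbf d$ the arc flows of the path values prescribed by (R2) and (R3).

The remainder is zero on every gate. On a connector or spacer of a tank path $P_T$, it equals $f_{\operatorname{drain}(T)}$. On any other connector or spacer, it equals some $f_j$. It is therefore a non-negative flow in an acyclic network, and it decomposes into gate-free paths.

(b) In $\bar{\mathbf x}+\mathbf y$, reservoirs have values $1-F_j$, tank paths have the contents as values, and gate-free paths are non-negative. Connectors carry $F_j$, gates carry $1-F_j$, and spacers carry 1. □

## 3 Complexity analysis

We show that MMCC first reaches $\bar{\mathbf x}$ and then follows the trajectory of Proposition 1. The proof exhibits, at each iteration, dual prices that certify the intended direction and exclude all others.

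### 3.1 Prices for the control system

Given a number $\eta$, equation prices $U(X)$ and tank prices $\zeta(T)$, define the reduced cost of activity $j$ as

$$
\bar\tau_j=\tau_j-\eta\lambda_j+\sum_{\text{left links of }j}U(X)-\sum_{\text{right links of }j}U(X)+\sum_{T\text{ drained by }j}\zeta(T)-\sum_{T\text{ filled by }j}\zeta(T), \tag{5}
$$

where $X$ is the equation node of the link.

For loading, we set all prices to zero. Then $\bar\tau_j=0$ for the activities $\ell_i$ and $g_i$, and $\bar\tau_j>0$ for all the others. For counting, we use the next result.

**Proposition 5** *Let $\beta\in\{0,1\}^r$, and set $\zeta(T_i^{\beta_{i-1}})=1+7\beta_i$ and $\zeta(T_i^{1-\beta_{i-1}})=0$. There exist $\eta\in(0,2)$ and $U$ with $|U(X)|\le8$ such that $\bar\tau_j=0$ for the active activities and all $g_i$, and $\bar\tau_j>0$ for every other activity except possibly $\ell_0$.*

**Proof.** Let $\lambda_{(i)}$ be the number of left links of the active activity of level $i$. Put
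$$
\eta=\frac{1+\sum_{i=1}^r8^{-i}(2+3\beta_i)}{1+\sum_{i=1}^r8^{-i}\lambda_{(i)}}\in\left(0,\tfrac{12}{7}\right).
$$
Set $U(Z_i)=-\zeta(T_i^0)$ and $U(L_i)=-1$. Then $\bar\tau(g_i)=0$, and $\bar\tau(\ell_i)\ge-2\eta-1-8+16>0$ for $i\ge1$.

For $i\ge1$, with the convention $U(B_{r+1}^\alpha)=0$, equation (5) gives
$$
\bar\tau(b_i^{\alpha\alpha'})=\gamma_i^{\alpha\alpha'}-\eta\,[i<r]+U(B_{i+1}^{\alpha'})-8U(B_i^\alpha),
$$
where
$$
\gamma_i^{\alpha1}=5,\qquad \gamma_i^{\alpha0}=1+\zeta(T_i^\alpha)-\zeta(T_i^{1-\alpha})-\alpha\eta .
$$
Let $\gamma_i$ be this quantity for the active activity. It equals $2-\beta_{i-1}\eta$ if $\beta_i=0$, and $5$ if $\beta_i=1$.

Define $u_{r+1}=0$ and $8u_i=\gamma_i-\eta[i<r]+u_{i+1}$, so that $|u_i|\le5/7$. Set $U(B_i^{\beta_{i-1}})=u_i$ and $U(B_i^{1-\beta_{i-1}})=u_i-2$. Then
$$
\bar\tau(b_i^{\alpha\alpha'})=\gamma_i^{\alpha\alpha'}-\gamma_i+16\,[\alpha\ne\beta_{i-1}]-2\,[\alpha'\ne\beta_i]\,[i<r].
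$$
This is zero for the active activity. For the others, it is at least

- $5-2-2>0$, if $\alpha=\beta_{i-1}$, $\alpha'=1$ and $\beta_i=0$;
- $(9-\eta)-5-2>0$, if $\alpha=\beta_{i-1}$, $\alpha'=0$ and $\beta_i=1$;
- $(-7-\eta)-5+16-2>0$, if $\alpha\ne\beta_{i-1}$.

At level 0, note that $u_1=\sum_{i=1}^r8^{-i}(2+3\beta_i-\eta\lambda_{(i)})$. The choice of $\eta$ thus gives $\bar\tau(b_0^{00})=1-\eta+u_1=0$, and $\bar\tau(b_0^{01})=5-\eta+u_1-2=2$. □

### 3.2 Optimal directions

We bound the slack part and the path part of $\|\mathbf y\|_w$ separately. The same directions turn out to minimize both, which is why the weights do not matter. Put
$$
D=\sum_{a\text{ connector}}\rho_ad_a,\qquad S=-\sum_{a\text{ gate or spacer}}\rho_ad_a .
$$
Applying (2) to $\rho$ gives

$$
D-S=Hv. \tag{6}
$$

The cost $\mathbf c^\intercal\mathbf y$ equals $-v$ in Instance I and $D-(H+2M+1)v$ in Instance II.

**Proposition 6** *If $d_a\le0$ on all spacers, then*
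$$
\|\mathbf d^+\|_1\ge\theta(H+2M)\,v,\qquad \|\mathbf d^-\|_1\ge2Mv,\qquad \mathbf c^\intercal\mathbf y\ge-v .
$$
*All three are equalities for a realization of a rate vector.*

**Proof.** Let $\psi$ be the total length of the gates passed when following a route from $s$. It is well defined, because the gate lengths sum to $M$ on every link. Its values lie in $[0,2M]$, and $\psi(t)=2M$. By (2),
$$
2Mv=\sum_{a\text{ gate}}\rho_a(-d_a)+\sum_{a\text{ spacer}}\bigl(\psi(\operatorname{head}a)-\psi(\operatorname{tail}a)\bigr)d_a\le S,
$$
since $\rho_a\ge2M$ and $d_a\le0$ on spacers. By (6), $D\ge(H+2M)v$. The three inequalities now follow from $\|\mathbf d^+\|_1\ge\theta D$, $\|\mathbf d^-\|_1\ge S$ and the expressions for the cost. Under (R1), every step is an equality. □

**Proposition 7** *Let $\mathbf x$ be $\bar{\mathbf x}$ plus a realization of $\mathbf F$, and suppose that either*

- *(a) $\mathbf F=\mathbf 0$ and $\mathbf f^*=\mathbf f^L$, or*
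- *(b) $\mathbf F=\mathbf F(\xi)$ and $\mathbf f^*=\mathbf f^{\beta(\xi)}$, where $\xi=k2^{-r}$ and $k\in\{0,\dots,2^r-1\}$.*

*In both instances and for every uniform normalization, $\mu<0$ and the optimal directions of (3) are exactly the realizations of the positive multiples of $\mathbf f^*$.*

**Proof.** Use the zero prices in case (a), and those of Proposition 5 in case (b).

*Gate prices.* We assign a price $q_a$ to each gate.

- A plain gate has price 1.
- A middle gate of $T$ has price $\zeta(T)/9$. Each other tank gate of $T$ has price $(1-\zeta(T)/9)/2$.
- The special gates of a link have total price $20+\eta-U(X)$ on a left link and $20+U(X)$ on a right link. This total is at least 12. The tank gates take $9-\zeta(T)$ of it on a fill link and $\zeta(T)$ on a drain link. The remainder is shared equally by the activity gates of the link.

All gate prices are positive, except those of the middle gates of tanks with $\zeta(T)=0$. Let $q(P)$ be the sum of the gate prices on a path $P$. The reservoirs of plain groups and tank groups have $q(R)=1$. By (5) and the definition of $K_j$,

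$$
q(R)=1-\bar\tau_j/K_j\ \text{ for the reservoir of an activity group of }j,\qquad q(P_T)=\zeta(T). \tag{7}
$$

Gate-free paths have price zero. In case (b), the reservoirs of $\ell_0$ are empty, and by Proposition 1(a) so are the tank paths with $\zeta(T)=8$. By Proposition 4(b), we conclude that

$$
x_P>0\implies q(P)\le1 . \tag{8}
$$

*Potentials.* Let $\varphi$ be the total price of the gates passed when following a route from $s$. It is well defined, because all left links into $X$ have the same total price and every route has total price $\varphi(t)=80\cdot42+40+\eta=3400+\eta$. It is constant along connectors, and $\varphi(\operatorname{tail}a)-\varphi(\operatorname{head}a)=q_a$ on gates.

The special gates of a route have total price $40+\eta<42$. Both ends of a special gate in block $h$ therefore have potential in $[42h,42h+42)$. A spacer between two gates joins special gates of increasing blocks, so $\varphi$ strictly increases along it. The same holds for the spacers at $s$ and at $t$, because every route begins and ends with a plain gate. Let $\delta_a>0$ be the increase along spacer $a$.

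*Lower bound.* Applying (2) to $\varphi$ gives $\varphi(t)v=\sum_{a\text{ spacer}}\delta_ad_a-\sum_Pq(P)y_P$. Equivalently,

$$
\|\mathbf y^-\|_1-\varphi(t)\,v=\sum_P\Bigl((1-q(P))\,y_P^-+q(P)\,y_P^+\Bigr)+\sum_{a\text{ spacer}}\delta_a(-d_a). \tag{9}
$$

If $\mathbf y$ is feasible, every term on the right is non-negative, by (8) and because the spacers are saturated. Since $\|\mathbf y^+\|_1=v+\|\mathbf y^-\|_1$, Proposition 6 then gives $\|\mathbf y\|_w\ge\Lambda v$, where

$$
\Lambda=w_1(3401+\eta)+w_2(3400+\eta)+w_3\,\theta(H+2M)+2Mw_4. \tag{10}
$$

Together with $\mathbf c^\intercal\mathbf y\ge-v$, this shows that $\mu\ge-1/\Lambda$. A direction can attain this bound only if $v>0$ and (9) vanishes.

*The bound is attained.* Let $\mathbf y$ realize $\mathbf f^*$. It is feasible by Propositions 1(b) and 4(b). Its negative entries are on plain and tank reservoirs, on reservoirs of activities with $\bar\tau_j=0$, and on tank paths with $\zeta(T)=1$. All these paths have price 1. Its positive entries are on gate-free paths and on tank paths with $\zeta(T)=0$, which have price 0. Hence (9) vanishes. Proposition 6 holds with equality, so $\mu=-1/\Lambda$.

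*No other direction attains it.* Let $\mathbf y$ be optimal, so that $v>0$ and (9) vanishes. Then:

- (i) $d_a=0$ on all spacers;
- (ii) $y_P>0$ implies $q(P)=0$;
- (iii) $y_P<0$ implies $x_P>0$ and $q(P)=1$, so that $P$ is a reservoir or a tank path.

By (i) and flow conservation, each link has a single *rate*, equal to $d_a$ on its connectors and to $-d_a$ on its gates.

Consider a gate that is not a middle gate. It has a positive price and lies on no tank path. By (ii) and (iii), its reservoir $R$ is the only path through it on which $\mathbf y$ can be non-zero, and $y_R\le0$. The rate of its link is therefore $-y_R\ge0$.

Apply this to the activity gates. All links of an activity $j$ have a common rate $f_j\ge0$, and conservation at the nodes $X$ gives (4). By (iii) and (7), $f_j>0$ requires $\bar\tau_j=0$, and also $j\ne\ell_0$ in case (b). On the remaining activities, (4) determines $\mathbf f$ from the rate of $\ell_0$ in case (a), and from that of $b_0^{00}$ in case (b). As $v>0$, the vector $\mathbf f$ is a positive multiple of $\mathbf f^*$. We have also established (R1) and (R2).

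Now suppose that $y_P\ne0$ for a path $P$ that contains a gate but is neither a reservoir nor a tank path. By (ii) and (iii), $y_P>0$ and all gates of $P$ are middle gates of tanks with price zero. Let $T$ be such a tank. Its draining activity has rate zero in $\mathbf f^*$, so $d_a=0$ on the connectors of its drain link. No reservoir or tank path uses these connectors. By (iii), all paths through them have non-negative entries, and these entries must all be zero. Thus $P$ avoids these connectors, and Proposition 3 gives $P=P_T$, a contradiction.

With (iii), this proves (R4). Finally, on a middle gate of $T$ we have $-f_{\operatorname{drain}(T)}=-f_{\operatorname{fill}(T)}+y_{P_T}$, which is (R3). □

### 3.3 Exponential number of iterations

It remains to connect the zero flow to $\bar{\mathbf x}$.

**Proposition 8** *In both instances and for every uniform normalization, MMCC started at $\mathbf x=\mathbf 0$ reaches $\bar{\mathbf x}$.*

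**Proof.** Suppose that only reservoirs carry flow and that some reservoir is not full. A feasible direction is non-negative on all other paths, so $D\ge0$. By (6), the sum of $\mathbf d$ over the arcs of $G_r^\theta$ is $\theta D-S=Hv+(\theta-1)D$. Hence
$$
\|\mathbf y\|_w\ge(w_1+w_3H)\,v+w_3(\theta-1)D+w_2\|\mathbf y^-\|_1 .
$$
The ratio in (3) is therefore at least $-1/(w_1+w_3H)$ in Instance I, and at least $-(H+2M+1)/(w_1+w_3H)$ in Instance II. Increasing a reservoir that is not full attains this bound.

Equality requires $\mathbf y^-=\mathbf 0$ and $D=0$. The condition on $D$ comes from the norm in Instance I and from the cost in Instance II. An optimal direction thus only increases reservoirs, and the maximal step fills at least one of them. The claim follows by induction. □

**Theorem 1** *There is a constant $C$ such that, for every $r\ge1$, the following instances exist on acyclic unit-capacity networks with at most $Cr$ arcs, at most $Cr$ source–sink paths, and at most $C$ arcs per path:*

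- *(I) a maximum flow instance;*
- *(II) a minimum cost instance with integer arc costs in $[-C,C]$, in which all paths have the same number of arcs.*

*On the path formulation of either instance, MMCC with exact pricing and maximal steps performs more than $2^r$ iterations from the zero flow. This holds for every choice among optimal directions and every uniform normalization, even one that changes between iterations. For (II), it holds in particular when the columns are weighted by any $p$-norm.*

**Proof.** Proposition 2 gives the size bounds, and Proposition 8 brings MMCC to $\bar{\mathbf x}$. By Propositions 7(a), 4(b) and 1(b), the next iterate is $\bar{\mathbf x}$ plus a realization of $\mathbf F(0)$.

Suppose that the current iterate is $\bar{\mathbf x}$ plus a realization of $\mathbf F(k2^{-r})$, with $k<2^r$. By Proposition 7(b), it is not optimal, and the selected direction realizes a positive multiple of $\mathbf f^{\beta(k2^{-r})}$. By Propositions 4(b) and 1(b), the next iterate is $\bar{\mathbf x}$ plus a realization of $\mathbf F((k+1)2^{-r})$. This accounts for $2^r$ further iterations. □

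Instance I has 0/1 data and $n=O(m)$, so its unary encoding has length polynomial in $m$. The pseudo-polynomial running time of Gauthier and Desrosiers (2021, Theorem 3) must therefore be read as polynomial in $n$ and $\Delta$. It cannot be improved to a polynomial in the dimensions and the magnitudes of the data.

For the matching upper bound, we use Ekbatani et al. (2022, Theorem 8.4 and Proposition 3.2). They show that MMCC with unit weights, selecting cycles, performs $O(n^2m\kappa\log(\kappa+n))$ iterations. Here $\kappa$ is the largest ratio between the absolute values of two non-zero entries of a support-minimal kernel vector. For an integer matrix, $\kappa$ is at most the largest absolute subdeterminant.

**Theorem 2** *Consider MMCC with unit weights, selecting cycles and started at the zero flow, on path formulations of acyclic unit-capacity maximum flow instances.*

*(a) For every fixed $\bar h\ge2H$, its worst-case number of iterations over instances with at most $m$ arcs and at most $\bar h$ arcs per path is $2^{\Theta(m)}$.*

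*(b) For every $\varepsilon\in(0,1)$ and $r\ge1$, there is an instance with $O(r/\varepsilon)$ arcs on which the flow value after $2^r$ iterations is at most $\varepsilon$ times the maximum.*

**Proof.** (a) The lower bound is Theorem 1. For the upper bound, Hadamard's inequality gives $\kappa\le\bar h^{m/2}$, and $n\le m+2^m$.

(b) Put $\Lambda_0=6805+2H+6M$. By (10) and the proof of Proposition 8, $\mu<-1/\Lambda_0$ during the first $2^r$ iterations on Instance I. Let $m_0$ be the number of arcs of that instance. Add $\lceil m_0/\varepsilon\rceil$ new, internally disjoint $s$–$t$ paths with $\Lambda_0$ arcs each.

Program (1) splits into independent parts, and both the cost and the norm are additive over them. A new path has ratio $-1/(\Lambda_0+1)$, so no optimal direction uses it during these iterations. The flow value stays at most $m_0$, whereas the maximum is at least $m_0/\varepsilon$. □

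## 4 Comparisons and implementation issues

Table 2 compares three ways of solving our instances from the zero flow.

**Table 2: Iterations on Instances I and II.**

| Formulation | Algorithm | Iterations |
|---|---|---|
| Arcs | MMCC, selecting cycles | $O(m)$ |
| Paths | Column generation, restricted master solved to optimality, no deletion | $O(m)$ master problems |
| Paths | MMCC, any uniform normalization | $2^{\Omega(m)}$ |

On the arc formulation with a return arc, all flows remain integral. Each iteration thus improves the objective by at least one, out of a total of $O(m)$. Column generation adds a column at every round, and there are only $O(m)$ columns. The slowness of MMCC is therefore due neither to the flow problem nor to the number of columns.

Nor is it due to a poor choice of augmenting paths. The first two inequalities of Proposition 6 only use flow conservation, so every augmenting path has at least $\theta(H+2M)+2M$ arcs once the spacers are saturated. Routes have exactly this length. All $2^r$ counting iterations therefore augment along shortest paths, as the method of Edmonds and Karp does, and each arc flow is monotone throughout. The difference lies in the step size. Each of these steps but the last is stopped by a tank path reaching zero, an event that does not exist in the arc formulation.

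A convexity row does not help either. If we add $\sum_Px_P+x_0=Q$ with $Q>m$, the new variable changes by $-v$. This adds a positive multiple of $v$ to the norm of every improving direction, and the proofs are unchanged apart from their constants.

The result has three limits. First, the constants are very large, with $H$ close to $2\cdot10^9$, so it says nothing about instances of practical size. Second, it does not cover weights tailored to individual columns, and column norms are covered only by Instance II. Third, it concerns exact pricing and maximal steps, and does not address partial pricing or the combination of several cycles in a restricted master problem.

## 5 Conclusion

The guarantees of the minimum mean cycle-canceling algorithm depend on the formulation to which it is applied. With exact pricing, maximal steps and any uniform normalization, the path formulation of a unit-capacity maximum flow problem can require exponentially many iterations, although it has 0/1 data and linear size. For unit weights and a sufficiently large fixed bound on the path length, the worst case is $2^{\Theta(m)}$. A polynomial variant for master problems must therefore change the pricing rule or the step rule, or use weights of another kind. It remains open how short the paths of an exponential family can be, and whether the worst case for unrestricted path lengths exceeds $2^{O(m)}$.
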